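# Identified but Undecidable in the Limit: Causal Orientation in Linear Models with Gaussian-Free Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Genin (2021) showed that in faithful, linear, non-Gaussian models with latent confounders, causal orientation can be learned in the limit, though without finite-sample bounds on error. He also proposed assuming that noise terms are *Gaussian-free*, meaning that they have no Gaussian component. This paper shows that learnability in the limit can fail when Gaussian and non-Gaussian noise are mixed, even where identifiability survives. All noise is assumed to have sub-Gaussian tails.

Consider a linear Gaussian model on $p$ variables, disturbed by independent Gaussian-free confounders with pairwise non-proportional loadings, and with partial correlations faithful to the graph. Its Markov equivalence class is identified. Nevertheless, the direction of an edge oriented by that class is decidable in the limit if and only if $p\le 3$ or at most one confounder is allowed. If $p(p+1)/2$ confounders are allowed, a question about the equivalence class is decidable in the limit exactly when it is statistically decidable without confounders. Both results follow from an exact criterion for semialgebraic questions. Finally, if Genin's class is enlarged to admit a single Gaussian noise term, then already for two observed variables no method both avoids error in the limit and finds the ancestral relation wherever the distribution determines it. The lower bounds hold for all measurable methods and use symmetric, log-concave noise.

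## 1 Introduction

In faithful linear Gaussian models without confounders, one can converge to the Markov equivalence class of the true graph [Spirtes et al., 2000]. Convergence need not be orderly. Kelly and Mayo-Wilson [2010] show that any consistent method can be forced to reverse an orientation, with high probability, as the sample grows. Non-Gaussian noise helps. In linear non-Gaussian acyclic models (LiNGAMs) every orientation is identified [Shimizu et al., 2006], and the chance of an orientation error can be bounded at all sample sizes [Genin and Mayo-Wilson, 2020]. With latent confounders, faithfulness still secures identification [Salehkaleybar et al., 2020]. Genin [2021] proves that error bounds are then lost, but that a consistent method exists: orientation is *decidable in the limit*.

In each of these settings, the identified orientations can eventually be learned. Genin cautions that identifiability gives no general guarantee of this. We show that the guarantee fails close to his own model class, and that it fails because of the Gaussian components to which he draws attention. Throughout, noise has sub-Gaussian tails. There are three main results.

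The first concerns observed variables with Gaussian noise of their own and Gaussian-free latent confounders. Under the faithfulness and non-proportionality conditions of Section 3, the confounders can be factored out of the observed distribution, so the Markov equivalence class is identified. Suppose we are promised that this class orients an edge between $X$ and $Y$. With four observed variables and two confounders, no method converges to its direction in every model. Neither number can be reduced (Theorem 7.1). Table 1 compares this with earlier results.

Table 1: Causal Orientation in Faithful Linear Models

| | No confounders | At most one | Two or more allowed |
|---|---|---|---|
| All noise non-Gaussian | decidable | decidable in the limit | decidable in the limit |
| Gaussian noise, Gaussian-free confounders, $p\ge4$ | decidable in the limit | **decidable in the limit** | **identified, but not decidable in the limit** |

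The bold entries are proved here. The second row concerns edges oriented by the equivalence class.

The second result shows that this is an instance of a general law. When enough confounders of this kind are allowed, a question about the equivalence class is decidable in the limit exactly when it was statistically decidable without them (Theorem 7.2).

The third result returns to the confounded LiNGAM. Without confounders, Hoyer et al. [2008] give a method for arbitrary noise that orients what the distribution determines and leaves the rest open. With confounders, no method achieves this in the limit, even if there are two observed variables and at most one noise term may be Gaussian (Theorem 7.3).

The lower bounds share one mechanism. Any noise term is close to one with a small Gaussian component. By the central limit theorem, that one is close to a Gaussian-free term again. If adding the Gaussian component changes the answer, these two moves can be alternated forever. The forced errors of Kelly and Mayo-Wilson are finite in number, but here they recur at infinitely many sample sizes in a single model.

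Several ingredients have a history. The absence of Gaussian components is an identifying assumption in Reiersøl [1950] and Kagan et al. [1973, Chapter 10]. Forré [2026], whose term "Gaussian-free" we use, proves that such sources are identified under additive Gaussian noise when their loadings are linearly independent. Genin and Mayo-Wilson [2024] study decidability and related success criteria when noise terms are non-Gaussian or Gaussian-free. Matias [2002] shows that an unknown Gaussian noise level can be estimated only slowly, and Donoho [1988] studies inference about semicontinuous functionals. Topological obstructions to consistency go back to Le Cam and Schwartz [1960] and Dembo and Peres [1994]. The closest negative result is due to Boeken et al. [2026], who use Baire category to show that nonparametric conditional independence has no consistent finite-precision test. We know of no earlier class of linear causal models with finitely many variables in which orientation was shown to be identified but not decidable in the limit.

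## 2 Technical Preliminaries

We use the framework of Genin [2021]. Each model $M$ determines a law $P_M$ on $\mathbb R^p$, and $P_M^n$ is the law of $n$ independent observations. A **question** $\mathfrak Q$ is a finite collection of disjoint sets of models, its **answers**. Only models in some answer are considered. We write $\mathfrak Q(M)$ for the answer containing $M$, and $P[\mathcal A]=\{P_M:M\in\mathcal A\}$. A model is **determined** if all models with the same law have the same answer. The question is **identified** if every model is determined.

A **method** is a sequence of measurable maps $\lambda_n$, each of which takes a sample of size $n$ and either outputs an answer or suspends judgement. It **errs** if it outputs an answer other than $\mathfrak Q(M)$. It **converges** at $M$ if $P_M^n(\lambda_n=\mathfrak Q(M))\to1$. A method is

- **consistent** if it converges at every model;
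- **complete** if it converges at every determined model;
- **sound in the limit** if, at every model, the probability that it errs tends to zero.

A question is **decidable in the limit** if it has a consistent method. It is **statistically decidable** if, for each $\alpha>0$, some consistent method errs with probability at most $\alpha$ at every model and sample size.

Sets of laws carry the weak topology unless we say otherwise. The following sufficient condition is due to Dembo and Peres [1994]. We include a proof of the form we need.

**Theorem 2.1.** *Suppose that, for each answer $\mathcal A$, the set $P[\mathcal A]$ is covered by countably many closed sets that are disjoint from $P[\mathcal B]$ for all other answers $\mathcal B$. Then $\mathfrak Q$ is decidable in the limit.*

*Proof of Theorem 2.1.* Metrize weak convergence by $d(P,Q)=\sum_{i\ge1}2^{-i}|\int f_i\,d(P-Q)|$, for suitable continuous $f_i$ with $|f_i|\le1$. The empirical law satisfies $E\,d(\hat P_n,P)\le n^{-1/2}$. List all the closed sets as $F_1,F_2,\dots$, and choose $\epsilon_n\in[n^{-1/4},2n^{-1/4}]$. Output the answer attached to the first $F_i$ with $i\le n$ and $d(\hat P_n,F_i)<\epsilon_n$, and suspend judgement if there is none. The first set containing $P_M$ carries the right answer, and its predecessors are at positive distance from $P_M$. So it is selected with probability tending to one. $\square$

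Genin requires decision regions to have Lebesgue-null boundaries. The method above meets this requirement for all but countably many choices of each $\epsilon_n$. Our lower bounds do not use it.

## 3 Acyclic Linear Causal Models

A **linear model** is a finite system $\mathbf X=A\mathbf X+\mathbf e$ whose graph, which has an edge $j\to i$ when $A_{ij}\ne0$, is acyclic. The noise terms are independent, centred and non-constant. They are also **sub-Gaussian**: for some $\kappa$, $E\exp(se_i)\le\exp(\kappa s^2/2)$ for all real $s$. Some $p\ge2$ of the variables form the observed vector $\mathbf O$. With $B=(I-A)^{-1}$, we have $\mathbf O=B_{\mathbf O}\mathbf e$, where $B_{\mathbf O}$ consists of the observed rows of $B$. Write $i\rightsquigarrow j$ if there is a directed path from $i$ to $j$, and $i\circ j$ if there is none in either direction.

As in Genin [2021], a model is **faithful** if $B_{ji}\ne0$ whenever $i\rightsquigarrow j$. Let $\mathrm{FLIN}$ be the class of faithful models, and $\mathrm{FLIN}^1$ the subclass with at most one Gaussian noise term. A LiNGAM has none.

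In any linear model, d-separation implies that the corresponding partial correlation vanishes. A model is **correlation-faithful** if the converse holds for all its variables, observed or latent. This implies faithfulness, since the total effect of $X_i$ on a descendant is the coefficient of $X_i$ when the descendant is regressed on $X_i$ and the parents of $X_i$. For a positive definite covariance matrix, the partial correlation of $i$ and $j$ given $S$ vanishes iff the minor $[i,j\mid S]$, with rows $\{i\}\cup S$ and columns $\{j\}\cup S$, vanishes.

For $0\le k\le\infty$, let $\mathrm{GF}_{p,k}$ be the class of correlation-faithful models of the form
$$\mathbf O=A\mathbf O+\Gamma\mathbf L+\mathbf e,$$
where

1. the noise terms $e_1,\dots,e_p$ are Gaussian;
2. $\mathbf L$ consists of finitely many, and at most $k$, exogenous latent variables of variance one;
3. each $L_j$ is **Gaussian-free**, i.e. its law is not the convolution of a non-degenerate Gaussian law with another law;
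4. the columns of $\Gamma$ are non-zero and pairwise non-proportional.

For such a model, $G(M)$ denotes the graph on the observed variables.

Two directed acyclic graphs (DAGs) are **Markov equivalent** if they have the same d-separations. An edge is **compelled** if it occurs in every equivalent DAG. A question over $\mathrm{GF}_{p,k}$ is **structural** if membership in each answer depends only on the equivalence class of $G(M)$. The **orientation question** for observed variables $X,Y$ has two answers: $X\to Y$ is compelled in $G(M)$, and $Y\to X$ is compelled in $G(M)$.

Let $\mathcal V(G)$ be the set of positive definite matrices whose vanishing partial correlations are exactly the d-separations of $G$. We use two standard facts [Spirtes et al., 2000]. Each member of $\mathcal V(G)$ is the covariance of a linear Gaussian model with graph $G$. And $\mathcal V(G)$ is dense among the positive definite matrices in which at least those partial correlations vanish. Write $G\preceq H$ if every d-separation of $H$ holds in $G$. Then
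$$G\preceq H\iff\mathcal V(G)\subseteq\operatorname{cl}\mathcal V(H)\iff\mathcal V(G)\cap\operatorname{cl}\mathcal V(H)\neq\varnothing.\tag{1}$$

## 4 Signatures

Call a law on $\mathbb R$ **standard** if it is sub-Gaussian with mean zero and variance one. For $0\le s<1$, let $T_s\mu$ be the law of $\sqrt{1-s}\,\xi+\sqrt s\,Z$, where $\xi\sim\mu$ and $Z\sim N(0,1)$ are independent. The **Gaussian content** $g(\mu)$ is the supremum of the $s\ge0$ for which $\hat\mu(u)e^{su^2/2}$ is a characteristic function. So $\mu$ is Gaussian-free iff $g(\mu)=0$. The decomposition in the next lemma is well known; see Forré [2026, Theorem 6.7].

**Lemma 4.1.** *Each set $\{\mu:g(\mu)\ge s\}$ is closed. If $\mu$ is standard and non-Gaussian, then $g(\mu)<1$ and $\mu=T_{g(\mu)}\nu$ for a standard Gaussian-free $\nu$.*

*Proof of Lemma 4.1.* By Lévy's continuity theorem, the pairs $(\mu,s)$ for which $\hat\mu(u)e^{su^2/2}$ is a characteristic function form a closed set. The property is preserved when $s$ decreases. This gives the first claim and shows that the supremum is attained. The factor left after removing $N(0,g(\mu))$ is centred and sub-Gaussian, and is Gaussian-free by maximality. Its variance $1-g(\mu)$ is positive because $\mu$ is non-Gaussian. Rescale it to obtain $\nu$. $\square$

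Let $\Theta_r$, for $r\ge0$, be the set of pairs $\theta=(b,\Sigma)$ in which $b$ is a $p\times r$ matrix with non-zero, pairwise non-proportional columns $b_j$, and $\Sigma$ is positive semidefinite. For standard laws $\mu=(\mu_1,\dots,\mu_r)$, let $P_{\theta,\mu}$ be the law of
$$b_1\xi_1+\dots+b_r\xi_r+\mathbf Z,$$
where $\xi_j\sim\mu_j$ and $\mathbf Z\sim N(0,\Sigma)$ are independent. If every $\mu_j$ is Gaussian-free, we call $\theta$ a **signature** of this law and $\Sigma$ its **Gaussian part**.

For $t\in[0,1)^r$, define the **transfer**
$$\theta^t=\Big(\big(\sqrt{1-t_j}\,b_j\big)_{j\le r},\ \Sigma+\sum_jt_jb_jb_j^\top\Big).$$
Writing $T_t\mu=(T_{t_j}\mu_j)_{j\le r}$ and regrouping the Gaussian terms, we get
$$P_{\theta,T_t\mu}=P_{\theta^t,\mu}.\tag{2}$$
In particular, if the $\mu_j$ are non-Gaussian, then $P_{\theta,\mu}$ has signature $\theta^t$ with $t_j=g(\mu_j)$.

The next theorem is a light-tailed version of the uniqueness results of Kagan et al. [1973]. It allows any number of columns.

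**Theorem 4.2.** *The observed law of a linear model has a signature, which is unique up to the order and signs of its columns. If its Gaussian part is zero, the directions of its columns are exactly those of the non-zero columns of $B_{\mathbf O}$.*

*Proof of Theorem 4.2.* Group the non-zero columns of $B_{\mathbf O}$ by direction. Each group contributes a term $c\eta$, with $c$ a non-zero vector and $\eta$ standard. If $\eta$ is Gaussian, move the term into $\mathbf Z$. Apply Lemma 4.1 and (2) to the remaining terms. This gives a signature. A direction is lost only if it makes a non-zero contribution to the Gaussian part.

For uniqueness, suppose $P_{\theta,\mu}=P_{\theta',\mu'}$ with all the $\mu_j,\mu'_j$ Gaussian-free. Their moment generating functions $m_j,m'_j$ are entire and of order at most two. For $z\in\mathbb C^p$,
$$e^{z^\top\Sigma z/2}\prod_jm_j(b_j^\top z)=e^{z^\top\Sigma'z/2}\prod_jm'_j(b_j'^\top z).$$
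Each $m_j$ and $m_j'$ has a zero, since otherwise Hadamard's factorization theorem would make its law Gaussian. The left side vanishes exactly on the countably many hyperplanes $\{b_j^\top z=\zeta\}$ with $m_j(\zeta)=0$, and similarly for the right side. No hyperplane is covered by countably many others, so the two families coincide. Hence the numbers of columns agree and, after reordering, $b'_j=c_jb_j$ with $c_j$ real and non-zero.

Compare orders of vanishing at points lying on just one hyperplane. This shows that $m_j(\zeta)$ and $m'_j(c_j\zeta)$ have the same zeros with the same multiplicities. By Hadamard's theorem, their ratio is the exponential of a polynomial of degree at most two. Since both laws are standard,
$$m_j(\zeta)=m'_j(c_j\zeta)\,e^{(1-c_j^2)\zeta^2/2}.$$
If $c_j^2<1$ then $\mu_j$ has a Gaussian component, and if $c_j^2>1$ then $\mu'_j$ has one. So $c_j=\pm1$. Comparing covariances gives $\Sigma=\Sigma'$. $\square$

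## 5 Causal Identifiability

Gaussian-free confounders do not prevent identification of the equivalence class.

**Theorem 5.1.** *Every structural question over $\mathrm{GF}_{p,k}$ is identified.*

*Proof of Theorem 5.1.* The law $P_M$ has signature $((I-A)^{-1}\Gamma,\Sigma)$, where $\Sigma=\operatorname{Cov}(\mathbf O\mid\mathbf L)$. Because the latents are exogenous, two observed variables are d-separated by $S\cup\mathbf L$ in the full graph iff they are d-separated by $S$ in $G(M)$. So $\Sigma\in\mathcal V(G(M))$. By Theorem 4.2, $P_M$ determines $\Sigma$, and hence the d-separations of $G(M)$. $\square$

A LiNGAM with Gaussian-free noise is also identified against rivals that may have Gaussian noise.

**Theorem 5.2.** *Suppose that $M\in\mathrm{FLIN}$ has Gaussian-free noise and that the columns of its $B_{\mathbf O}$ are non-zero and pairwise non-proportional. Then every $M'\in\mathrm{FLIN}$ with $P_{M'}=P_M$ has the same ancestral relations among observed variables.*

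*Proof of Theorem 5.2.* The common law has Gaussian part zero. By Theorem 4.2, the non-zero columns of $B_{\mathbf O}$ have the same directions in both models. These directions settle ancestry, by the argument of Salehkaleybar et al. [2020] and Genin [2021]. If $O_i\rightsquigarrow O_j$, then by faithfulness every column with non-zero $i$th entry has non-zero $j$th entry. Otherwise, the column belonging to the noise term of $O_i$ has $i$th entry one and $j$th entry zero. $\square$

## 6 The Topology of Gaussian Components

We first fix a space of well-behaved noise laws. Let $\mathcal S_0$ consist of the standard laws with bounded support, a symmetric log-concave density, and $Ee^{s\xi}\le e^{s^2/2}$ for all $s$. The uniform law on $[-\sqrt3,\sqrt3]$ is one of them. Let $\mathcal S$ be the closure of $\mathcal S_0$ in total variation. Its members are standard, symmetric and log-concave.

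We give $\mathcal S$ the total variation metric, in which it is complete. A property holds for **generic** $\mu\in\mathcal S^r$ if it holds on a countable intersection of dense open sets. By Baire's theorem, such $\mu$ are dense. In particular, they can be found arbitrarily near the uniform law, and hence bounded away from Gaussianity.

**Lemma 6.1.** *A generic member of $\mathcal S$ is Gaussian-free. If $\nu\in\mathcal S_0$, then $T_s\nu\in\mathcal S$, and $T_s\nu\to\nu$ in total variation as $s\to0$.*

*Proof of Lemma 6.1.* The sets $\{g<1/l\}$ are open by Lemma 4.1. They are dense because bounded laws are Gaussian-free. This proves the first claim.

Convolution preserves log-concavity, so $\mathcal S_0$ is closed under independent combinations $\sqrt{1-s}\,\xi+\sqrt s\,\xi'$. Take $\xi\sim\nu$, and let $\xi'$ be a normalized sum of $n$ uniform variables. Then $\xi'$ converges weakly to $N(0,1)$. Convolution with a fixed density turns weak convergence into convergence in total variation, so $T_s\nu\in\mathcal S$. The last claim follows from the continuity of dilation and translation in $L^1$. $\square$

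The next lemma turns a single perturbation into infinitely many errors.

**Lemma 6.2.** *Let $\theta\in\Theta_r$, and let $t^{(m)}\to0$ in $[0,1)^r$. Let $E_n$ be measurable sets of samples such that, for every $m$ and every $\nu\in\mathcal S_0^r$,*
$$\lim_nP^n_{\theta^{t^{(m)}},\nu}(E_n)=1.$$
*Then, for generic $\mu\in\mathcal S^r$, all the $\mu_j$ are Gaussian-free and $\limsup_nP^n_{\theta,\mu}(E_n)=1$.*

*Proof of Lemma 6.2.* Let $U_l$ be the set of $\mu\in\mathcal S^r$ such that $P^n_{\theta,\mu}(E_n)>1-1/l$ for some $n\ge l$. It is open, because
$$\|P^n_{\theta,\mu}-P^n_{\theta,\mu'}\|_{TV}\le n\sum_j\|\mu_j-\mu'_j\|_{TV}.$$
By (2), it contains $T_{t^{(m)}}\nu$ for every $m$ and every $\nu\in\mathcal S_0^r$. By Lemma 6.1, these points are dense. Intersect all the $U_l$ with the generic set of Gaussian-free tuples. $\square$

For a large family of questions, this is the only obstruction. Call a question **algebraic** if, for each answer $\mathcal A$, there is a set $\Theta_{\mathcal A}\subseteq\bigcup_r\Theta_r$, invariant under reordering and sign changes of columns, such that

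1. $P[\mathcal A]$ is the set of all laws with a signature in $\Theta_{\mathcal A}$;
2. each $\Theta_{\mathcal A}\cap\Theta_r$ is semialgebraic, i.e. a finite Boolean combination of sets defined by polynomial inequalities.

Structural questions over $\mathrm{GF}_{p,k}$ are algebraic. Indeed, the graph and correlation-faithfulness are semialgebraic conditions on coefficients and variances, and they place no further constraint on the laws of the confounders. The resulting sets of signatures are semialgebraic by the Tarski–Seidenberg theorem.

Say that $\theta\in\Theta_{\mathcal A}$ is **exposed** to an answer $\mathcal B\ne\mathcal A$ if there are $t^{(m)}\to0$ with $\theta^{t^{(m)}}\in\Theta_{\mathcal B}$.

**Theorem 6.3.** *An identified algebraic question is decidable in the limit iff no signature is exposed. Moreover, if $\theta\in\Theta_{\mathcal A}\cap\Theta_r$ is exposed to $\mathcal B$, and $\lambda$ converges at every model in $\mathcal B$, then for generic $\mu\in\mathcal S^r$,*
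$$P_{\theta,\mu}\in P[\mathcal A]\qquad\text{and}\qquad\limsup_nP^n_{\theta,\mu}(\lambda_n=\mathcal B)=1.$$

*Proof of Theorem 6.3.* The second assertion is Lemma 6.2 with $E_n=\{\lambda_n=\mathcal B\}$. It shows that an exposed signature rules out a consistent method.

Suppose that no signature is exposed. Fix $\mathcal A$ and $r$. For $l\ge2$, let $D_l$ be the set of $\theta\in\Theta_{\mathcal A}\cap\Theta_r$ such that $\theta^t\notin\Theta_{\mathcal B}$ for all $t\in[0,1/l]^r$ and all $\mathcal B\ne\mathcal A$. Since there are finitely many answers, the $D_l$ cover $\Theta_{\mathcal A}\cap\Theta_r$. Each $D_l$ is semialgebraic by Tarski–Seidenberg, and so is a countable union of compact sets $C$. Columns are bounded away from zero on each $C$. After subdividing, we may therefore assume that
$$|\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'|<|b_j|^2/l\quad\text{for all }(b,\Sigma),(b',\Sigma')\in C\text{ and all }j.\tag{3}$$

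For a positive integer $\kappa$, let $\mathcal N_\kappa$ be the set of standard laws with sub-Gaussian constant at most $\kappa$ and Lévy distance at least $1/\kappa$ from $N(0,1)$. It is compact, by tightness and uniform integrability. Every standard non-Gaussian law lies in $\mathcal N_\kappa$ for all large $\kappa$. Put
$$K=\{P_{\theta,\mu}:\theta\in C,\ \mu\in\mathcal N_\kappa^r\},$$
$$K'=\{P_{\theta,\mu}:\theta\in C,\ \mu\in\mathcal N_\kappa^r,\ g(\mu_j)\ge1/l\text{ for some }j\}.$$
By Lemma 4.1, both are continuous images of compact sets. So $K\setminus K'$ is a countable union of closed sets.

A law in $K\setminus K'$ has a signature $\theta^t$ with $\theta\in C$ and $t\in[0,1/l)^r$. By the definition of $D_l$ and Theorem 4.2, it lies in no $P[\mathcal B]$ with $\mathcal B\ne\mathcal A$.

Now let $P=P_{\theta',\nu}$, where $\theta'=(b',\Sigma')\in C$ and the laws $\nu_j\in\mathcal N_\kappa$ are Gaussian-free. Then $P\in K$. If $P$ were in $K'$, uniqueness of the Gaussian part would give
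$$\Sigma'=\Sigma+\sum_jg(\mu_j)b_jb_j^\top$$
for some $(b,\Sigma)\in C$ and some $\mu$ with $g(\mu_j)\ge1/l$ for at least one $j$. Taking traces contradicts (3). So $P\in K\setminus K'$.

As $r,l,C,\kappa$ vary, the countably many sets $K\setminus K'$ therefore cover $P[\mathcal A]$ and avoid the other answers. Apply Theorem 2.1. $\square$

To construct exposed signatures, we must keep the models correlation-faithful. Given $\theta=(b,\Sigma)$ with $\Sigma$ positive definite, the joint covariance of $(\mathbf O,\mathbf L)$ is
$$\begin{pmatrix}\Sigma+bb^\top&b\\b^\top&I\end{pmatrix}.$$
Call $\theta$ **saturated** if all partial correlations of this matrix are non-zero, with two possible exceptions: those of two observed variables given a set containing all the latents, and those of two latents given only latents. Saturation is an open condition. The following lemma is proved in the Appendix.

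**Lemma 6.4.** *(i) If $(b,\Sigma)\in\Theta_r$ is saturated and $\Sigma\in\mathcal V(G)$, then it is the signature of a model $M\in\mathrm{GF}_{p,r}$ with $G(M)=G$.*

*(ii) For fixed positive definite $\Sigma$, saturation is the non-vanishing of finitely many polynomials in $b$, each of which is non-zero at some matrix of rank at most one.*

Here is the central example. Its two graphs, shown in Figure 1, are related by an edge reversal of the kind studied by Kelly and Mayo-Wilson [2010]. The point is that two confounders can produce the reversal through their Gaussian components alone.

```
        W                          W
         \                        / \
          v                      v   v
  V   X --> Y             V --> X <-- Y

        G                          H
```

Figure 1: The edge $X\to Y$ is compelled in $G$ by the collider $X\to Y\leftarrow W$. The edge $Y\to X$ is compelled in $H$ by the collider $V\to X\leftarrow Y$. The two confounders are not drawn.

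**Lemma 6.5.** *The orientation question over $\mathrm{GF}_{4,2}$ has a signature with answer $X\to Y$ that is exposed to $Y\to X$.*

*Proof of Lemma 6.5.* Let $G$ have edges $X\to Y$ and $W\to Y$, with $V$ isolated. Let $H$ have edges $W\to Y$, $W\to X$, $Y\to X$ and $V\to X$. The d-separations of $H$ are exactly those of $V$ from $W$ or $Y$ by a set not containing $X$.

Fix $\Sigma\in\mathcal V(G)$. Consider $4\times2$ matrices $b$ whose rows for $X,Y,W,V$ are respectively
$$x,\quad yu,\quad wu,\quad v,\qquad\text{with }x,u,v\in\mathbb R^2,\ y,w\in\mathbb R.$$
Every matrix of rank at most one has this form. So the polynomials of Lemma 6.4(ii) remain non-zero as polynomials in $(x,u,v,y,w)$, and $\theta=(b,\Sigma)$ is saturated for a dense set of parameters. Choose such parameters close to
$$x=(1,0),\quad u=(1,1),\quad v=(1,-1),\quad y=w=1.$$
The columns of $b$ are then non-proportional, and $\tau=(-u_2v_2,\ u_1v_1)$ has positive entries. Let $\Delta=\tau_1b_1b_1^\top+\tau_2b_2b_2^\top$. Since $\tau_1u_1v_1+\tau_2u_2v_2=0$, we have $\Delta_{VY}=\Delta_{VW}=0$. The entries $\Delta_{VX}$ and $\Delta_{XW}$ are close to one.

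The Gaussian part of $\theta^{s\tau}$ is $\Sigma_s=\Sigma+s\Delta$. We check that $\Sigma_s\in\mathcal V(H)$ for all small $s>0$.

First take pairs from $\{X,Y,W\}$. Their minors are non-zero at $s=0$, and hence for small $s$, with two exceptions. These are
$$[X,W\mid\varnothing]=s\Delta_{XW},\qquad[X,W\mid V]=s\Delta_{XW}(\Sigma_s)_{VV},$$
and both are non-zero for $s>0$.

Next take pairs containing $V$. The only non-zero off-diagonal entry in row $V$ of $\Sigma_s$ is $s\Delta_{VX}$. Expanding along that row gives
$$[V,X\mid S]=\pm s\Delta_{VX}\det(\Sigma_s)_{SS}\ne0.$$
For $i\in\{Y,W\}$, it gives $[V,i\mid S]=0$ if $X\notin S$, and
$$[V,i\mid S]=\pm s\Delta_{VX}\,[X,i\mid S\setminus\{X\}]\ne0\quad\text{if }X\in S.$$

So the vanishing minors are exactly the d-separations of $H$. For small $s$, the signature $\theta^{s\tau}$ is still saturated. By Lemma 6.4(i), $\theta$ comes from a model with graph $G$, and $\theta^{s\tau}$ from one with graph $H$. $\square$

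One confounder cannot do this. The proof uses two published facts about directed maximal ancestral graphs (MAGs), which have directed and bidirected edges and include the DAGs.

- Every DAG with latents has a MAG on its observed variables with the same separations among them. It contains every edge of the DAG between observed variables [Richardson and Spirtes, 2002].
- Every MAG is Markov equivalent to one that retains all its directed edges and whose bidirected edges occur in every equivalent MAG [Zhang and Spirtes, 2005, Proposition 2].

**Lemma 6.6.** *The orientation question over $\mathrm{GF}_{p,1}$ has no exposed signature.*

*Proof of Lemma 6.6.* A signature without columns has no non-trivial transfers. So suppose that $M$ has one confounder and an exposed signature $(b,\Sigma)$. By symmetry, assume that $X\to Y$ is in $G(M)$. There are finitely many graphs, so for some $H$ in which $Y\to X$ is compelled, $\Sigma+tbb^\top\in\mathcal V(H)$ for infinitely many $t>0$.

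Let $G^+$ be the full graph of $M$. Each minor of $\Sigma+tbb^\top$ is a polynomial in $t$. A d-separation in $H$ makes the corresponding minor vanish for infinitely many $t$, and therefore at $t=1$. There the matrix is $\operatorname{Cov}(\mathbf O)$, so correlation-faithfulness gives the same d-separation in $G^+$. Conversely, a d-separation among observed variables in $G^+$ makes the minor vanish whatever the variance $t$ of the confounder. It therefore holds in $H$.

Thus the MAG of $G^+$ contains $X\to Y$ and is Markov equivalent to $H$. Apply the second fact to it. Since $H$ has no bidirected edges, the resulting graph has none. It is a DAG equivalent to $H$ that contains $X\to Y$. This contradicts the choice of $H$. $\square$

## 7 Main Results and Discussion

**Theorem 7.1.** *The orientation question over $\mathrm{GF}_{p,k}$ is identified. It is decidable in the limit iff $p\le3$ or $k\le1$.*

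*If $p\ge4$ and $k\ge2$, there are fixed coefficients and variances, with two confounders and $X\to Y$ compelled, for which the following holds. If a method converges at every model in which $Y\to X$ is compelled, then for generic confounder laws in $\mathcal S^2$ the resulting model $M$ lies in $\mathrm{GF}_{p,k}$ and*
$$\limsup_nP_M^n(\lambda_n\text{ outputs }Y\to X)=1.$$

*Proof of Theorem 7.1.* Identification is Theorem 5.1. For $p\ge4$ and $k\ge2$, add $p-4$ isolated Gaussian variables to the models in Lemma 6.5 and apply Theorem 6.3. For $k\le1$, apply Lemma 6.6 and Theorem 6.3.

For $p=2$ no edge is compelled. For $p=3$, the only graphs in the two answers are $X\to Y\leftarrow W$ and $Y\to X\leftarrow W$. They are incomparable under $\preceq$. By (1), no signature is exposed, so Theorem 6.3 applies. $\square$

**Theorem 7.2.** *Let $k\ge p(p+1)/2$, possibly infinite. For a structural question, the following are equivalent:*

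*(a) it is decidable in the limit over $\mathrm{GF}_{p,k}$;*

*(b) it is statistically decidable over the unconfounded Gaussian class $\mathrm{GF}_{p,0}$;*

*(c) there are no graphs $G\preceq H$ belonging to different answers.*

*Proof of Theorem 7.2.* Assume (c). By (1), no signature is exposed, which gives (a).

For (b), let $N$ be the number of partial correlations. Suspend judgement when $n\le p+1$. Otherwise, apply the usual exact Gaussian test to each partial correlation at level $\alpha/(Nn)$. Call a graph in some answer a candidate if none of its d-separations is rejected. If there are candidates and they all have the same answer, output it. Otherwise suspend judgement. The true graph $G$ is a candidate with probability at least $1-\alpha$, which bounds the error. With probability tending to one all tests are correct, and the candidates are the graphs $H\succeq G$ that lie in some answer. By (c), they all have the true answer.

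Now suppose that $G\preceq H$ belong to different answers. Fix $\Sigma\in\mathcal V(G)$. By (1), choose $\Sigma'_m\in\mathcal V(H)$ with $\|\Sigma'_m-\Sigma\|\le m^{-2}$. At some sample size, a consistent method outputs the answer of $G$ with probability above $1/2$ under $N(0,\Sigma)$. By continuity in total variation, it does so under $N(0,\Sigma'_m)$ for large $m$. So (b) fails.

To refute (a), let $r=p(p+1)/2$. Consider the $p\times r$ matrices $b$ for which the $b_jb_j^\top$ form a basis of the symmetric matrices in which $\Sigma$ has positive coordinates. These form an open set. To see that it is non-empty, take any basis of the form $c_jc_j^\top$, let $S=\sum_jc_jc_j^\top$, and put $b_j=\Sigma^{1/2}S^{-1/2}c_j$. By Lemma 6.4(ii), we can choose $b$ in this set with $\theta=(b,\Sigma)$ saturated.

Put $\Sigma_m=(1+1/m)\Sigma'_m$. Then $\Sigma_m\in\mathcal V(H)$ and $m(\Sigma_m-\Sigma)\to\Sigma$. So the coordinates $t^{(m)}$ of $\Sigma_m-\Sigma$ in our basis are eventually positive and tend to zero. For large $m$, the transfer $\theta^{t^{(m)}}$ is saturated and has Gaussian part $\Sigma_m$. By Lemma 6.4(i), $\theta$ is exposed. By Theorem 6.3, (a) fails. $\square$

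This proof gives exposed signatures for every $\Sigma\in\mathcal V(G)$ and an open set of loadings. So, with enough confounders, the failure does not depend on any tuning of the true coefficients.

The last result concerns Genin's own question, $\{X\rightsquigarrow Y,\ X\circ Y,\ Y\rightsquigarrow X\}$, with $X$ and $Y$ the only observed variables.

**Theorem 7.3.** *(i) Over any class between $\mathrm{FLIN}^1$ and $\mathrm{FLIN}$, no method for this question is both sound in the limit and complete.*

*(ii) Let $\lambda$ be sound in the limit over $\mathrm{FLIN}$. Fix the coefficients and noise variances of any faithful model in $d$ variables with $X\rightsquigarrow Y$, such that the columns of $B_{\mathbf O}$ are non-zero and pairwise non-proportional. For generic standardized noise laws in $\mathcal S^d$, the resulting model $M$ is a LiNGAM and is determined within $\mathrm{FLIN}$, but*
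$$\liminf_nP_M^n(\lambda_n\text{ outputs }X\rightsquigarrow Y)=0.$$

*Proof of Theorem 7.3.* In both parts, let $E_n$ be the event that the method does not output $X\rightsquigarrow Y$.

(i) With standard noise terms $\xi_j$, consider the faithful model
$$L=\xi_2,\qquad X=L+2\xi_1,\qquad Y=X-2L+\xi_3.$$
Its law is $P_{\theta,\mu}$, where $\theta=(b,0)$ has columns $(2,2)^\top$, $(1,-1)^\top$ and $(0,1)^\top$. For $0<s<1/4$ and $t=(s,4s,0)$, the Gaussian part of $\theta^t$ is $8sI$. This is the rotation of two Gaussians used in Genin [2021, Lemma 6.2]. Hence, for $\xi_j\sim\nu_j\in\mathcal S_0$, the law $P_{\theta^t,\nu}$ is generated by
$$L_1=\sqrt{1-s}\,\xi_1,\qquad L_2=\sqrt{1-4s}\,\xi_2,$$
$$X=2L_1+L_2+\sqrt{8s}\,Z,\qquad Y=2L_1-L_2+(\xi_3+\sqrt{8s}\,Z'),$$
where $Z,Z'$ are independent standard Gaussians. This model is faithful and has $X\circ Y$. Only the noise term of $X$ is Gaussian.

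For a method that is sound in the limit, it follows that $P^n_{\theta^t,\nu}(E_n)\to1$. Apply Lemma 6.2 along a sequence $s\to0$. It yields Gaussian-free noise laws for which the method fails to converge at the first model. That model is determined, by Theorem 5.2. So the method is not complete.

(ii) Let $b$ be $B_{\mathbf O}$ with its columns scaled by the noise standard deviations, and put $\theta=(b,0)$. The matrix $b$ has rank two. So for $t=(s,\dots,s)$ with $0<s<1$, the Gaussian part $sbb^\top$ of $\theta^t$ can be written as $\epsilon I+CC^\top$ with $\epsilon>0$. Then $P_{\theta^t,\nu}$ is the law of
$$\sqrt{1-s}\,b\,\boldsymbol\xi+C\mathbf Z+\sqrt\epsilon\,\mathbf Z',$$
where $\mathbf Z,\mathbf Z'$ are independent standard Gaussian vectors. Treat $\boldsymbol\xi$ and $\mathbf Z$ as exogenous latents, and $\sqrt\epsilon\,\mathbf Z'$ as the noise of $(X,Y)$. Every directed path is a single edge, so this is a faithful model with $X\circ Y$. Apply soundness, Lemma 6.2 and Theorem 5.2 as before. $\square$

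These results show what the positive half of Genin's theorem depends on. When all noise is non-Gaussian, ancestry is settled by the directions of the columns, and transfers leave those directions unchanged. Once Gaussian noise is admitted, the answer can depend on exactly how much of each source is Gaussian. That amount is identified but only upper semicontinuous. Theorem 6.3 says when this defect prevents convergence. Our results do not address the proposal that *all* noise terms be Gaussian-free, which stays within the LiNGAM class.

Convergence can be restored by strengthening the assumption. Suppose that the confounder laws are restricted to a fixed countable union of weakly compact sets of Gaussian-free laws. Bounded confounders qualify, even if no bound is known. Since semialgebraic sets are countable unions of compact sets, so is each $P[\mathcal A]$ for a structural question. Theorems 5.1 and 2.1 then give a consistent method. Boundedness and the absence of Gaussian components thus identify the same equivalence class, but only boundedness ensures that it can be learned.

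Three limitations remain. The positive results assume sub-Gaussian tails, and we have not determined how far that can be relaxed. The method of Theorem 2.1 is not claimed to be efficient. Finally, genericity here is topological, and does not say how often the difficult noise laws occur in practice.

## References

P. Boeken, E. Skapinakis, K. Genin and J. M. Mooij. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.

A. Dembo and Y. Peres. A topological criterion for hypothesis testing. *Annals of Statistics*, 22, 1994.

D. L. Donoho. One-sided inference about functionals of a density. *Annals of Statistics*, 16, 1988.

P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

K. Genin. Statistical undecidability in linear, non-Gaussian causal models in the presence of latent confounders. *NeurIPS*, 2021.

K. Genin and C. Mayo-Wilson. Statistical decidability in linear, non-Gaussian causal models. *NeurIPS Workshop on Causal Discovery and Causality-Inspired Machine Learning*, 2020.

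K. Genin and C. Mayo-Wilson. Success concepts for causal discovery. *Behaviormetrika*, 51, 2024.

P. O. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda and S. Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. *UAI*, 2008.

A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

K. T. Kelly and C. Mayo-Wilson. Causal conclusions that flip repeatedly and their justification. *UAI*, 2010.

L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Annals of Mathematical Statistics*, 31, 1960.

C. Matias. Semiparametric deconvolution with unknown noise variance. *ESAIM: Probability and Statistics*, 6, 2002.

O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica*, 18, 1950.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30, 2002.

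S. Salehkaleybar, A. Ghassami, N. Kiyavash and K. Zhang. Learning linear non-Gaussian causal models in the presence of latent variables. *Journal of Machine Learning Research*, 21, 2020.

S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.

P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, second edition, 2000.

J. Zhang and P. Spirtes. A transformational characterization of Markov equivalence for directed acyclic graphs with latent variables. *UAI*, 2005. arXiv:1207.1419.

## A Appendix

*Proof of Lemma 6.4.* (i) Choose a linear Gaussian model with graph $G$ and covariance $\Sigma$. Let $A$ be its coefficient matrix, and add standard Gaussian-free latents with loadings $\Gamma=(I-A)b$. The columns of $\Gamma$ are non-zero and pairwise non-proportional, and the signature is $(b,\Sigma)$.

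It remains to check that each vanishing partial correlation is a d-separation. By saturation, there are two cases. If two observed variables are conditioned on all the latents and an observed set $S$, their partial correlation is the one given $S$ in $\Sigma$. It vanishes only if $S$ d-separates them in $G$, in which case $S\cup\mathbf L$ d-separates them in the full graph. If two latents are conditioned only on latents, they are d-separated, because every path between them has an observed collider and all descendants of that collider are observed.

(ii) The polynomials are the relevant minors of the joint covariance. Let $\delta_i$ denote the $i$th unit vector. In each case below, the unmentioned columns of $b$ are zero, so $b$ has rank at most one.

- Suppose the pair is $O_i,O_j$, and $L_l$ is not in the conditioning set. Take $b_l=a(\delta_i+\delta_j)$. Then $L_l$ is uncorrelated with the conditioning variables, so the partial covariance is its value at $b=0$ plus $a^2$. It is non-zero for some $a$.
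- Suppose the pair is $O_i,L_l$. Take $b_l=\delta_i$. The partial covariance is one.
- Suppose the pair is $L_l,L_{l'}$, and the conditioning set contains $O_i$. Take $b_l=b_{l'}=\delta_i$. The partial covariance is $-(C^{-1})_{ii}<0$, where $C$ is the covariance of the conditioning variables.

These cases cover every minor that saturation requires to be non-zero. $\square$
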